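\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Sharp Thresholds for Concavity of Auction Revenue\\ in Sample Size under Arbitrary Reserves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bidders are needed before expected auction revenue is concave in their number at every reserve price, when values are i.i.d.\ from a nonnegative monotone hazard rate (MHR) distribution. With one item, one bidder is enough, so the restriction on the reserve in Watt (2021) can be dropped. With $m$ identical units and unit demands, we find the exact threshold. It equals $em-\sqrt{\pi e(e-1)m/2}+O(1)$, and a single example has strictly convex revenue all the way up to it. For the VCG auction in matroid markets of rank $m$, the number of disjoint bases of bidders needed to guarantee diminishing returns is $\lceil(\ln m-1)/\ln\frac{e}{e-1}+o(1)\rceil$. We also find both thresholds for $\lambda$-regular distributions with $\lambda<1$, and show that no finite threshold covers all regular distributions. As an application, we compute the worst-case loss from attracting MHR bidders one at a time in a large multi-unit auction.
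\end{abstract}

\section{Introduction}

In this paper, we identify the point at which concavity of revenue in the number of i.i.d.\ bidders breaks down when the reserve price is arbitrary.

\citet{watt} proves that the expected top order statistics of an MHR distribution are concave in the sample size $n$. This gives concave revenue for any number of units sold without a reserve. For one item sold with a reserve $r$, his Proposition~2 gives concavity provided that $F(r)\le 1-2/n$, and he notes that this condition may be stronger than needed. We show that it is not needed at all. The resulting statement, however, fails for two or more units, and it fails once the tail may be heavier than an explicit Pareto tail. Theorem~\ref{thm:units} gives the exact number of bidders that restores it.

The other closely related work is \citet{drs}, who study matroid markets with i.i.d.\ regular values. They show that VCG revenue is submodular if there is no reserve and the bidders contain a basis, or if the reserve is at least the monopoly price. They also observe that a lower reserve can destroy submodularity. Theorem~\ref{thm:matroid} determines how much competition prevents this. The answer is logarithmic in the rank, so no fixed number of disjoint bases is enough, even for exponential values.

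Costly recruitment of bidders for a single item is also studied by \citet{szech} and \citet{fangli}. Our application, Proposition~\ref{prop:seq}, measures what a multi-unit seller can lose by recruiting sequentially below the threshold.

\section{Mathematical Preliminaries}

Values are drawn independently from a distribution $F$ with finite mean. Its support is an interval in $[0,\infty)$, and it has a density $f$ that is positive on the interior. Write $\overline F=1-F$ and $h=f/\overline F$. For $\lambda\in[0,1]$, $F$ is \emph{$\lambda$-regular} if $\lambda x-1/h(x)$ is nondecreasing \citep{cr,ss}. The case $\lambda=0$ is MHR, and the case $\lambda=1$ is \emph{regularity}. The classes grow with $\lambda$.

For a quantile $q\in(0,1)$, put
\[ Q(q)=F^{-1}(1-q),\qquad g(q)=\frac1{h(Q(q))}=-qQ'(q),\qquad \phi=Q-g, \]
and let $Q(1)\ge0$ be the bottom of the support. All three functions are integrable. The virtual value $\phi$ is nonincreasing if $F$ is regular, and we take it to be right-continuous. Since $\mathrm d(q^\lambda g)=q^\lambda\dd(g-\lambda Q)$,
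\[ F\text{ is $\lambda$-regular}\iff \gamma(q):=q^\lambda g(q)\text{ is nondecreasing}. \]
For $\lambda<1$, let $G_\lambda$ be the generalized Pareto distribution $\overline G_\lambda(x)=(1+\lambda x)^{-1/\lambda}$ on $[0,\infty)$, with $G_0$ the standard exponential. It has $\gamma\equiv1$. Its virtual value $\phi_\lambda$ satisfies $\phi_\lambda'(q)=-(1-\lambda)q^{-1-\lambda}$ and vanishes at
\[ p_\lambda=(1-\lambda)^{1/\lambda},\qquad p_0=1/e. \]

In a \emph{matroid market}, the feasible sets of winners are the independent sets of a matroid with rank function $\rho$ and rank $m\ge1$. The VCG auction with reserve $r$ discards the bidders with values below $r$, chooses a feasible set of greatest total value, and charges each winner her threshold bid. For $m$ identical units, $\rho(A)=\min(m,|A|)$, and the price is the larger of $r$ and the $(m+1)^{\mathrm{th}}$ highest value.

Let $R(S)$ be the expected revenue from a finite set $S$ of bidders. For distinct $a,b\notin S$, define
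\[ D(S;a,b)=R(S+a)+R(S+b)-R(S)-R(S+a+b). \]
Diminishing returns, or submodularity, means $D\ge0$. For identical units we write $R(n)$ and $D(n)=2R(n+1)-R(n)-R(n+2)$. We only consider sets $S$ that contain a basis, which for identical units means $n\ge m$. We take $r$ in the support of $F$ and write $p=\overline F(r)$.\footnote{This loses nothing. A reserve above the support gives zero revenue. Compared with the reserve $Q(1)$, a reserve $r<Q(1)$ lowers revenue by $Q(1)-r$ for each bidder who lies in every basis of the participants. Neither $a$ nor $b$ is such a bidder. A member of $S$ with this property keeps it in $S+a+b$ exactly when she keeps it in both $S+a$ and $S+b$. Hence the correction can only increase $D$.}

For a polynomial $w$ with $w(0)=0$, define
\[ \Lambda_F(w,p)=\int_0^p\phi(q)w'(q)\dd q, \]
and write $\Lambda_\lambda$ when $F=G_\lambda$. Let $S_q$ be the set of bidders in $S$ with quantile at most $q$. It contains each bidder independently with probability $q$. The greedy algorithm selects the winners, so for $q\le p$ exactly $\rho(S_q)$ winners have quantile at most $q$. Expected revenue is the expected sum of the winners' virtual values \citep{myerson}, and therefore
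\begin{equation}\label{eq:rev} R(S)=\Lambda_F\big(q\mapsto\E\rho(S_q),\,p\big). \end{equation}
In the corresponding second difference of ranks, the terms cancel unless both $a$ and $b$ have quantile at most $q$. Thus
\begin{equation}\label{eq:D} D(S;a,b)=\Lambda_F(w,p),\qquad w(q)=q^2\,\E\kappa(S_q), \end{equation}
where $\kappa(A)=\rho(A+a)+\rho(A+b)-\rho(A)-\rho(A+a+b)\ge0$.

Call a polynomial a \emph{weight} if it is nonnegative on $[0,1]$ and vanishes at $0$ and $1$. The function $w$ in \eqref{eq:D} is a weight because $\kappa(S)=0$. If $F$ is regular, then $\phi$ is monotone and integrable, so $q(1-q)\phi(q)\to0$ at both endpoints. Integration by parts gives, for any polynomial with $w(0)=0$,
\begin{equation}\label{eq:parts} \Lambda_F(w,p)=\phi(p)w(p)+\int_{(0,p]}w\dd(-\phi),\qquad 0<p<1. \end{equation}
For a weight, it follows that $\Lambda_F(w,p)\ge0$ when $\phi(p)\ge0$ and, by taking a limit, when $p=1$. These are the two positive results of \citet{drs} mentioned above.

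\section{Main Results}

Both thresholds are governed by the weights
\[ W_{d,t}(q)=q^2(1-q)^d\big(1-(1-q)^t\big)^{m-1},\qquad d,t\in\{1,2,\dots\}. \]
Both $W_{d,t}(q)$ and $W_{d,t}(q)/q$ are strictly log-concave on $(0,1)$ and vanish at the endpoints. For such a weight $W$, with maximizer $z$, define
\begin{equation}\label{eq:J} J_\lambda(W)=\int_0^1\frac{W(zs)}{W(z)}\,\frac{\mathrm ds}{s^{1+\lambda}}-\int_{p_\lambda/z}^1\frac{\mathrm ds}{s^{1+\lambda}}. \end{equation}
The second integral is oriented, so it is negative when $z<p_\lambda$.

We begin with $m$ identical units. Let $N_\lambda(m)$ be the least $n\ge m$ such that $R$ is concave on $\{n,n+1,\dots\}$ for every $\lambda$-regular $F$ and every reserve.

\begin{theorem}\label{thm:units}
Consider the sale of $m$ identical units, and let $0\le\lambda<1$.
\begin{enumerate}[label=(\alph*)]
\item $N=N_\lambda(m)$ is finite and is the least $n\ge m$ with $J_\lambda(W_{n-m+1,1})\ge0$. If $N>m$, then $F=G_\lambda$ and $\overline F(r)=(m+1)/(N+1)$ make $R$ strictly convex on $\{m,\dots,N+1\}$.
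\item For fixed $\lambda$, as $m\to\infty$,
\[ N_\lambda(m)=\frac1{p_\lambda}\left(m-\sqrt{\frac{\pi(1-p_\lambda)m}{2}}\right)+O(1). \]
\item $N_\lambda(1)=1$ if and only if $\lambda\le\lambda^\ast$, where $\lambda^\ast\approx0.455$ is the unique root in $(0,1)$ of
\[ 6(1-\lambda)(3/2)^\lambda=(2-\lambda)(3-\lambda). \]
\item Given any $n\ge m$ and $p\in(0,1)$, the distribution $F=G_\lambda$ with $\overline F(r)=p$ has $D(n)<0$ for all $\lambda$ close enough to $1$.
\end{enumerate}
In particular, single-item revenue is concave on $n\ge1$ for every MHR distribution and every reserve.
\end{theorem}

\begin{proof}[Proof of (a)]
The following lemma identifies in turn the worst weight, the worst distribution and the worst reserve.\footnote{Part (ii) is a sign-change argument in the manner of \citet{bp}, whose method is also used by \citet{li} and \citet{watt}. Generalized Pareto distributions and their truncations are extremal in other auction problems; see \citet{ss} and \citet{bfl}.}

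\begin{lemma}\label{lem:reduce}
Let $w$ and $W$ be weights.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $F$ is regular, and that on $(0,1)$ we have $W>0$ and $w/W$ nonincreasing. Then $\Lambda_F(W,p)\ge0$ implies $\Lambda_F(w,p)\ge0$.
\item Suppose that $F$ is $\lambda$-regular, and that $W(q)/q$ is nondecreasing on $(0,\zeta]$ and nonincreasing on $[\zeta,1)$ for some $\zeta\in(0,1)$. Then, for $p>0$,
\[ \Lambda_F(W,p)\ge\gamma(\min(p,\zeta))\,\Lambda_\lambda(W,p). \]
\item Let $W=W_{d,t}$, with maximizer $z$. If $J_\lambda(W)\ge0$, then $\Lambda_\lambda(W,p)\ge0$ for all $p$. If $J_\lambda(W)<0$, then $\Lambda_\lambda(W,z)<0$.
\end{enumerate}
\end{lemma}

For (i), we may assume $0<p<1$. Since $w(q)\ge W(q)w(p)/W(p)$ for $q\le p$, \eqref{eq:parts} gives $\Lambda_F(w,p)\ge\Lambda_F(W,p)\,w(p)/W(p)$.

For (ii), integrate $QW'$ by parts and use $Q(p)=Q(1)+\int_p^1g(q)\dd q/q$. This gives
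\begin{equation}\label{eq:K}
\Lambda_F(W,p)=Q(1)W(p)+\int_0^1\gamma(q)q^{-\lambda}K(q)\dd q,\qquad
K(q)=\begin{cases}-q\,(W(q)/q)'&q<p,\\ W(p)/q&q>p.\end{cases}
\end{equation}
The kernel $K$ is nonpositive to the left of $s=\min(p,\zeta)$ and nonnegative to the right, so $(\gamma(q)-\gamma(s))K(q)\ge0$. The claim follows because $Q(1)\ge0$, while $G_\lambda$ has $Q(1)=0$ and $\gamma\equiv1$.

For (iii), we already know that $\Lambda_\lambda(W,p)\ge0$ for $p\le p_\lambda$. On $(p_\lambda,1)$, its derivative $\phi_\lambda W'$ has the opposite sign to $W'$. Its minimum on $[p_\lambda,1]$ is therefore at $\max(p_\lambda,z)$, so it is nonnegative everywhere if it is nonnegative at $z$. Finally, insert $\phi_\lambda(z)=-(1-\lambda)\int_{p_\lambda}^zq^{-1-\lambda}\dd q$ in \eqref{eq:parts} and substitute $q=zs$:
\begin{equation}\label{eq:atmode} \Lambda_\lambda(W,z)=(1-\lambda)z^{-\lambda}W(z)J_\lambda(W). \end{equation}
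This proves the lemma.

For identical units, $\kappa(A)$ is $1$ if $|A|=m-1$ and $0$ otherwise. By \eqref{eq:D},
\begin{equation}\label{eq:Dn} D(n)=\binom n{m-1}\Lambda_F(W_{n-m+1,1},p),\qquad W_{n-m+1,1}(q)=q^{m+1}(1-q)^{n-m+1}, \end{equation}
and the maximizer is $z=(m+1)/(n+2)$. Raising $n$ by one multiplies the weight by $1-q$. Lemma~\ref{lem:reduce}(i) then shows, for any fixed regular $F$ and reserve, that
\begin{equation}\label{eq:S} D(n)\ge0\ \Longrightarrow\ D(n+1)\ge0. \end{equation}
By Lemma~\ref{lem:reduce}(ii) and (iii), $D(n)\ge0$ holds for all $\lambda$-regular $F$ and all reserves exactly when $J_\lambda(W_{n-m+1,1})\ge0$. By \eqref{eq:S}, this is equivalent to $n\ge N$. It holds once $z\le p_\lambda$, so $N$ is finite. If $N>m$, the stated example has $D(N-1)<0$ by Lemma~\ref{lem:reduce}(iii). Then \eqref{eq:S} forces $D(n)<0$ for all $m\le n<N$.
\end{proof}

\begin{remark}
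Lemma~\ref{lem:reduce}(ii) applies to each $p$ separately. Thus a pair $(n,F(r))$ guarantees $D(n)\ge0$ for every MHR distribution if and only if it does so for the exponential.
\end{remark}

\begin{proof}[Proof of (b)]
Put $k=m+1$, $j=n-m+1$ and $\sigma=\sqrt{\pi(1-p_\lambda)/2}$. Define $y$ by
\[ p_\lambda(n+2)=k-\sigma\sqrt k+y. \]
We consider $n$ with $|y|\le\sqrt k$, and all error terms are uniform over this range. We have $1-p_\lambda/z=\sigma/\sqrt k-y/k$. Hence $z=p_\lambda+O(k^{-1/2})$, and the second integral in \eqref{eq:J} equals $\sigma/\sqrt k-y/k+O(1/k)$.

With $s=1-x$, the first integral is
\[ \int_0^1(1-x)^{k-1-\lambda}(1+kx/j)^j\dd x. \]
Since $(1-x)e^x\le e^{-x^2/2}$, the integrand is at most $e^2e^{-(k-2)x^2/2}$. The range $x>k^{-1/3}$ therefore contributes $o(1/k)$. For $x\le k^{-1/3}$, Taylor expansion and the identity $1+k/j=1/(1-z)$ show that the integrand is
\[ \exp\left(-\frac{kx^2}{2(1-z)}\right)\big(1+O(x+kx^3)\big). \]
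So the first integral equals $\sqrt{\pi(1-z)/(2k)}+O(1/k)=\sigma/\sqrt k+O(1/k)$.

It follows that $J_\lambda(W_{j,1})=(y+O(1))/k$. This quantity is nonnegative exactly when $n\ge N$, so $y=O(1)$ at $n=N$.
\end{proof}

\begin{proof}[Proof of (c)]
For $m=n=1$, we have $z=2/3$ and $W(zs)/W(z)=s^2(3-2s)$. Thus $J_0=\ln\frac32-\frac16>0$, and for $\lambda>0$,
\[ \lambda J_\lambda=\frac6{(2-\lambda)(3-\lambda)}-\frac{(2/3)^\lambda}{1-\lambda}. \]
This has the sign of
\[ \psi(\lambda)=\ln\frac{6(1-\lambda)(3/2)^\lambda}{(2-\lambda)(3-\lambda)}. \]
We have $\psi(0)=0$, $\psi'(0)=\ln\frac32-\frac16>0$, and $\psi\to-\infty$ as $\lambda\to1$. Moreover, $(1-\lambda)^2\psi''(\lambda)\le-1+\frac14+\frac19<0$. So $\psi$ has one root in $(0,1)$, where it changes sign from positive to negative.
\end{proof}

\begin{proof}[Proof of (d)]
Let $W=W_{n-m+1,1}$. Since $W(q)\le q^2$, \eqref{eq:parts} gives $\Lambda_\lambda(W,p)\le\phi_\lambda(p)W(p)+1-\lambda$. As $\lambda\to1$, we have $\phi_\lambda(p)=((1-\lambda)p^{-\lambda}-1)/\lambda\to-1$. The bound therefore tends to $-W(p)<0$.
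\end{proof}

For many identical units and MHR values, Theorem~\ref{thm:units} says that about $e$ bidders per unit are enough. In a general matroid, the natural counterpart of bidders per unit is the number of disjoint bases, and here no constant is enough. Let $T_\lambda(m)$ be the least $t\ge1$ with the following property: in every matroid market of rank $m$, for every $\lambda$-regular $F$ and every reserve, $D(S;a,b)\ge0$ whenever $S$ contains $t$ disjoint bases.

\begin{theorem}\label{thm:matroid}
Consider matroid markets of rank $m$, and let $0\le\lambda<1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $S$ still contains a basis after the removal of any $N_\lambda(m)-m$ or fewer bidders. Then $D(S;a,b)\ge0$ for every $\lambda$-regular $F$ and every reserve. No smaller nonnegative number of removals gives this guarantee.
\item $T_\lambda(m)$ is finite and is the least $t\ge1$ with $J_\lambda(W_{t,t})\ge0$.
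\item For fixed $\lambda$, as $m\to\infty$,
\[ T_\lambda(m)=\left\lceil\frac{\ln m-1}{-\ln(1-p_\lambda)}+o(1)\right\rceil. \]
\end{enumerate}
In particular, the number of disjoint bases required for MHR values grows like $\ln m/\ln\frac e{e-1}\approx2.18\ln m$.
\end{theorem}

\begin{proof}[Proof of (a)]
We compare the weight of an arbitrary matroid with $W_{d,t}$. Flats and closures are taken in the restriction of the matroid to $S$.\footnote{Following the closure of a random set in continuous time goes back to \citet{lomonosov}. \citet{karger} shows that a constant-rate sample from a large enough logarithmic number of disjoint bases is likely to span. Such a bound makes $w$ small but does not determine the sign of \eqref{eq:D}. For that we need the monotone ratio in Lemma~\ref{lem:flats}.}

\begin{lemma}\label{lem:flats}
Suppose that $S$ contains a basis and that every flat $A\ne S$ satisfies
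\[ |S\setminus A|\ge d+t(m-1-\rho(A)). \]
Then, for the weight $w$ in \eqref{eq:D}, the ratio $w/W_{d,t}$ is nonincreasing on $(0,1)$.
\end{lemma}

For positive functions on $(0,\infty)$, write $u\preceq v$ if $u/v$ is nonincreasing. Extend such functions by zero to the left. If $u\preceq v$ and $k$ is log-concave, then $u*k\preceq v*k$ \citep{karlin}. Indeed, for $\tau_1<\tau_2$, the difference $(u*k)(\tau_1)(v*k)(\tau_2)-(u*k)(\tau_2)(v*k)(\tau_1)$ equals
\[ \iint_{x<y}\big[u(x)v(y)-u(y)v(x)\big]\big[k(\tau_1-x)k(\tau_2-y)-k(\tau_1-y)k(\tau_2-x)\big]\dd x\dd y, \]
and both brackets are nonnegative.

Write $e_\nu(\tau)=e^{-\nu\tau}$. For $0\le i<m$, put
\[ d_i=d+t(m-1-i),\qquad f_i(\tau)=\frac{e^{-d_i\tau}(1-e^{-t\tau})^i}{t^i\,i!}. \]
Each $f_i$ is log-concave, and $f_i\preceq f_{m-1}$. For $i\ge1$, we have $f_i(0)=0$ and $f_i'=-d_if_i+f_{i-1}$, so $f_i=e_{d_i}*f_{i-1}$.

Let the members of $S$ arrive at independent exponential times of rate one. Those present at time $\tau$ are distributed as $S_q$ with $q=1-e^{-\tau}$. Let $P_A(\tau)$ be the probability that their closure is the flat $A$. While the closure is $A$, no member of $S\setminus A$ has arrived. The closure is therefore a Markov chain. It leaves $A$ at rate $\nu(A)=|S\setminus A|$, and it enters $A$ at rate $|A\setminus A'|$ from each flat $A'\subset A$ of rank $\rho(A)-1$.

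We claim that $P_A\preceq f_i$ whenever $\rho(A)=i<m$. By hypothesis, $\nu(A)\ge d_i$, so $e_{\nu(A)}\preceq e_{d_i}$. This settles $i=0$, where $P_A=e_{\nu(A)}$. For $i\ge1$, the forward equation and induction give
\[ P_A=e_{\nu(A)}*\sum_{A'}|A\setminus A'|\,P_{A'}\ \preceq\ e_{\nu(A)}*f_{i-1}\ \preceq\ e_{d_i}*f_{i-1}=f_i. \]
Hence $P_A\preceq f_{m-1}$ for every flat $A\ne S$. Now $\kappa$ depends only on the closure of its argument, and $\kappa(S)=0$. Therefore
\[ w(q)=q^2\sum_{A\ne S}\kappa(A)P_A(\tau). \]
Since $W_{d,t}(q)$ is a positive multiple of $q^2f_{m-1}(\tau)$, the lemma follows.

Now let $d=N_\lambda(m)-m+1$. Under the hypothesis of (a), every flat of rank $m-1$ omits at least $d$ members of $S$. A flat of rank $i<m$ extends to such a flat in $m-1-i$ strict steps, so Lemma~\ref{lem:flats} applies with $t=1$. Theorem~\ref{thm:units}(a) gives $J_\lambda(W_{d,1})\ge0$. Parts (iii), (ii) and (i) of Lemma~\ref{lem:reduce}, in that order, give $D(S;a,b)\ge0$. Sharpness follows from the example in Theorem~\ref{thm:units}(a), because $n$ bidders for identical units contain a basis after any $n-m$ removals.
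\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $S$ contains $t$ disjoint bases. Each of them has at least $m-\rho(A)$ members outside a flat $A$, so Lemma~\ref{lem:flats} applies with $d=t$. If $J_\lambda(W_{t,t})\ge0$, Lemma~\ref{lem:reduce} again gives $D(S;a,b)\ge0$.

For the converse, let the seller have $m$ licenses for $m+1$ regions, with at most one license per region. The rank of a set of bidders is the smaller of $m$ and the number of regions it meets. This is the graphic matroid of a cycle with parallel edges. Let $S$ consist of $t$ bidders in each of regions $1,\dots,m$, so that it is a union of $t$ disjoint bases. Place $a$ in region $1$ and $b$ in region $m+1$.

For $A\subseteq S$, we have $\kappa(A)=1$ if $A$ misses region $1$ and meets all of regions $2,\dots,m$, and $\kappa(A)=0$ otherwise. Thus $w=W_{t,t}$. If $J_\lambda(W_{t,t})<0$, Lemma~\ref{lem:reduce}(iii) gives $D(S;a,b)<0$ for $F=G_\lambda$ and $p=z$.

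Finally, one of $t$ disjoint bases survives any $t-1$ removals, so $T_\lambda(m)\le N_\lambda(m)-m+1$ by (a).
\end{proof}

\begin{proof}[Proof of (c)]
Put $\tau_\lambda=-\ln(1-p_\lambda)$. Consider a sequence of pairs $(m,t)$ with $m\to\infty$ and $t\tau_\lambda-\ln m\to\xi\in\mathbb R$. Write $W=W_{t,t}$, and change variables by $m(1-q)^t=e^{-x}$, where $x>-\ln m$. Locally uniformly in $x$,
\begin{gather*}
q=p_\lambda+\frac{(1-p_\lambda)(x-\xi)+o(1)}t,\\
mW(q)=q^2e^{-x}\left(1-\frac{e^{-x}}m\right)^{m-1}\longrightarrow p_\lambda^2\,e^{-x-e^{-x}}.
\end{gather*}
The limit has its unique maximum at $x=0$. Since $W$ is unimodal, its maximizer $z$ corresponds to a point $x_m\to0$. Hence $t$ times the second integral in \eqref{eq:J} tends to $-\xi(1-p_\lambda)/p_\lambda$.

Since $\mathrm dq=(1-q)\dd x/t$, the first integral multiplied by $t$ is
\[ \int_{-\ln m}^{x_m}\frac{z^\lambda(1-q)}{q^{1+\lambda}}\,\frac{W(q)}{W(z)}\dd x\ \longrightarrow\ \frac{1-p_\lambda}{p_\lambda}\int_{-\infty}^0e^{1-x-e^{-x}}\dd x=\frac{1-p_\lambda}{p_\lambda}. \]
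Dominated convergence applies here: because $q^{1-\lambda}\le1$ and $mW(z)\to p_\lambda^2/e$, the integrand is at most a constant times $\exp(-x-e^{-x}/2)$. Altogether,
\[ tJ_\lambda(W_{t,t})\longrightarrow\frac{1-p_\lambda}{p_\lambda}\,(1+\xi). \]

Let $L=(\ln m-1)/\tau_\lambda$ and fix $\varepsilon>0$. For $t=\lceil L+\varepsilon\rceil$, the sequence $t\tau_\lambda-\ln m$ is bounded and all its limit points exceed $-1$. For $t=\lceil L-\varepsilon\rceil-1$, it is bounded and all its limit points are below $-1$. So for large $m$, the proof of (b) shows that the first value of $t$ has the property defining $T_\lambda(m)$ and the second does not. That property is monotone in $t$. Thus $\lceil L-\varepsilon\rceil\le T_\lambda(m)\le\lceil L+\varepsilon\rceil$.
\end{proof}

\begin{remark}
Requiring compact support, as \citet{watt} does in his auction results, changes neither threshold. Take $Q(1)=0$ and $\gamma(q)=\min(1,q/\varepsilon)$. This defines a bounded $\lambda$-regular distribution. By \eqref{eq:K}, $\Lambda_F(W,p)\to\Lambda_\lambda(W,p)$ as $\varepsilon\to0$, so each strict counterexample persists.
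\end{remark}

Concavity already fails in small auctions with more bidders than units. Sell three units to standard exponential bidders with reserve $r=\ln\frac32$. The expected revenues for $n=4,5,6$ are approximately $1.149$, $1.536$ and $1.933$, so the sixth bidder is worth more than the fifth. Exactly, \eqref{eq:atmode} and \eqref{eq:Dn} give
\[ D(4)=\tfrac{32}{243}\left(\ln\tfrac32-\tfrac{29}{60}\right)<0. \]
Here $F(r)=1/3$, so the single-item condition $F(r)\le1-2/n$ holds at all three sample sizes.

\section{Auction Application}

\citet{watt} points out that concavity lets a seller attract bidders one at a time without regret. We now calculate how much this procedure can lose when concavity fails.

A seller of $m$ identical units has a fixed reserve with $p>0$ and starts with $n_0>m$ bidders. Raising their number to $n\ge n_0$ costs $c(n)$, where $c$ is convex and strictly increasing with $c(n_0)=0$. Her profit is $\Pi(n)=R(n)-c(n)$. The finite mean gives $R(n)=o(n)$, so $\Pi(n)\to-\infty$. The \emph{sequential rule} stops at the first $n_1\ge n_0$ with $\Pi(n_1+1)<\Pi(n_1)$. Let $\theta(m,n_0)$ be the infimum of $\Pi(n_1)/\max_{n\ge n_0}\Pi(n)$ over all MHR distributions, reserves and such costs.

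\begin{proposition}\label{prop:seq}
In this environment:
\begin{enumerate}[label=(\alph*)]
\item $\theta(m,n_0)=1$ if and only if $n_0\ge N_0(m)$.
\item If $m\to\infty$ and $n_0/m\to\beta\in(1,e)$, then
\[ \theta(m,n_0)\longrightarrow\frac{\ln\beta}{2\ln\beta-\ln\ln\beta-1}. \]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
Let $B_n(q)$ be binomial with parameters $n$ and $q$, and let $Y_i$ be the $i^{\mathrm{th}}$ smallest quantile among the initial $n_0$ bidders. By \eqref{eq:rev}, the marginal revenue is
\[ \delta(n):=R(n+1)-R(n)=\Lambda_F\big(q\,\PP(B_n(q)<m),\,p\big). \]
We have $\PP(B_{n_0}(q)<m)=\PP(Y_m>q)$. For $F=G_0$, \eqref{eq:parts} therefore gives
\begin{equation}\label{eq:marg} \delta(n_0)=p\ln(1/p)\,\PP(Y_m>p)+\E\big[Y_m\mathbf 1_{\{Y_m\le p\}}\big]>0. \end{equation}

If $n_0\ge N_0(m)$, then $\Pi$ is concave and the sequential rule is optimal. Otherwise, the example in Theorem~\ref{thm:units}(a) has $\delta(n_0+1)>\delta(n_0)$. Take a linear cost with slope strictly between $\delta(n_0)$ and $(\delta(n_0)+\delta(n_0+1))/2$. The rule then stops at $n_0$, although $\Pi(n_0+2)>\Pi(n_0)$.
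\end{proof}

\begin{proof}[Proof of (b)]
We first construct examples that approach the stated ratio. Take $F=G_0$, a fixed $p\in(1/e,1/\beta)$, and a linear cost with slope $c_0\in(p\ln(1/p),1/e)$. Since $Y_m\to1/\beta>p$ in probability, \eqref{eq:marg} gives $\delta(n_0)\to p\ln(1/p)$. For large $m$, the rule therefore stops at once.

The $(m+1)^{\mathrm{th}}$ highest of $n$ exponential values has mean $\sum_{i=m+1}^n1/i$ and variance at most $1/m$. Together with the law of large numbers for the quantity sold, this gives
\[ \frac{\Pi(n_0)}m\to\beta p\ln(1/p),\qquad \frac{\Pi(\lceil m/c_0\rceil)}m\to\ln(1/c_0)-1+\beta c_0. \]
Letting $c_0\downarrow p\ln(1/p)$ and then $p\uparrow1/\beta$ shows that $\limsup\theta$ is at most the stated ratio.

For the matching guarantee, take any MHR distribution, reserve and cost. If $D(n_1)\ge0$, then $\Pi$ is concave from $n_1$ onward by \eqref{eq:S}, and the rule is optimal. So assume $D(n_1)<0$. This requires $1/e<p<1$, by \eqref{eq:parts} and Lemma~\ref{lem:reduce}(ii). By \eqref{eq:S}, $\delta(i)\ge\delta(n_0)$ for $n_0\le i\le n_1$. Every marginal cost from $n_1$ onward exceeds $\delta(n_1)\ge\delta(n_0)$. Thus, for $n>n_1$,
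\begin{equation}\label{eq:H} \Pi(n)-\Pi(n_1)\le H_F(n):=\sum_{i=n_0}^{n-1}\big(\delta(i)-\delta(n_0)\big),\qquad\text{while}\qquad \Pi(n_1)\ge R(n_0). \end{equation}
Since $H_F(n_0+1)=0$, we may take $n\ge n_0+2$.

Next we reduce to the exponential distribution. We have $H_F(n)=-\Lambda_F(V,p)$ for the weight
\[ V(q)=q\sum_{i=n_0}^{n-1}\big[\PP(B_{n_0}(q)<m)-\PP(B_i(q)<m)\big]. \]
Using $\frac{\mathrm d}{\mathrm dq}\PP(B_i(q)<m)=-\frac mq\PP(B_i(q)=m)$, we obtain
\[ \left(\frac{V(q)}q\right)'=\frac mq\,\PP(B_{n_0}(q)=m)\sum_{i=n_0}^{n-1}\left[\prod_{l=n_0+1}^{i}\frac{1-q}{1-m/l}-1\right]. \]
The sum is decreasing in $q$, positive at $0$ and negative at $m/n_0$. So Lemma~\ref{lem:reduce}(ii) applies with some $\zeta<m/n_0$. Put $s=\min(p,m/n_0)$. Since $\gamma=g$ is positive and nondecreasing,
\begin{equation}\label{eq:Hexp} H_F(n)\le g(s)\max\big(H_{G_0}(n),0\big). \end{equation}

For large $m$ we have $s>1/e$. We claim that there are numbers $\varepsilon_m\to0$, nonnegative and independent of $F$ and $p$, such that $u=s\ln(1/s)-\varepsilon_m$ satisfies
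\begin{equation}\label{eq:u} R(n_0)\ge g(s)\,n_0u\quad\text{for every MHR }F,\qquad \delta(n_0)\ge u\quad\text{for }F=G_0. \end{equation}
For the first bound, the auction sells $\min(m,B_{n_0}(p))$ units at the price $Q(\min(p,Y_{m+1}))$. Monotonicity of $g$ gives $Q(q)\ge g(s)\ln(1/\max(q,s))$. Both $\min(m,B_{n_0}(p))/n_0$ and $\min(p,Y_{m+1})$ differ from $s$ by $O(m^{-1/2})$ in mean, uniformly in $p$. The bound follows because the logarithm is bounded and Lipschitz on $[1/e,1]$. For the second, put $Z=\min(p,Y_m)$. Since $y\ge y\ln(1/y)$ for $y\ge1/e$, \eqref{eq:marg} gives
\[ \delta(n_0)\ge\E\big[Z\ln(1/Z)\mathbf 1_{\{Y_m\ge1/e\}}\big]. \]
Here $\PP(Y_m<1/e)\to0$ and $|Z-s|\le|Y_m-m/n_0|\to0$ in mean. This proves \eqref{eq:u}.

Because $1/e<s\le m/n_0$, we have
\[ \frac{\ln\beta}\beta-o(1)\le u\le\frac1e, \]
so $\phi_0(u)=\ln(1/u)-1\ge0$ for large $m$. There are at most $m$ winners. For $F=G_0$, bounding their virtual values therefore gives
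\[ R(n)\le m\phi_0(u)+n\int_0^u\big(\phi_0(q)-\phi_0(u)\big)\dd q=m\phi_0(u)+nu. \]
By \eqref{eq:u}, it follows that $H_{G_0}(n)=R(n)-R(n_0)-(n-n_0)\delta(n_0)\le m\phi_0(u)$. Returning to general $F$ and combining this with \eqref{eq:H}, \eqref{eq:Hexp} and \eqref{eq:u},
\[ \frac{\max_n\Pi(n)}{\Pi(n_1)}\le1+\frac m{n_0}\cdot\frac{\ln(1/u)-1}u\le1+\frac{\ln\beta-\ln\ln\beta-1}{\ln\beta}+o(1). \]
The last step uses the fact that $(\ln(1/u)-1)/u$ decreases on $(0,1/e]$. The error is uniform in the distribution, reserve and cost, which completes the proof.
\end{proof}

The limiting guarantee is about $92\%$ with two initial bidders per unit and about $57\%$ with one and a half. It tends to zero as $\beta\downarrow1$. With MHR values and convex costs, a seller of one item can therefore recruit sequentially at any reserve, while a seller of many units needs about $e$ bidders per unit in hand to have the same assurance.

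\end{document}
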